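# A Sharp Mixing Threshold for Inferring Latent Features from Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Overlapping communities can be modeled by giving each of $n$ agents a subset of $k$ hidden features and letting agents with a common feature connect more often. Tsourakakis [18] proposed a Metropolis chain for fitting such labelings and proved that it mixes rapidly on every graph at inverse temperature $c=1/(3n^2)$.

We determine how far this guarantee extends. For $n$ at least a fixed polynomial in $k$, the chain mixes in $O(2^k n\log n)$ steps on every graph when $cn\le k\ln 2-O(\log^2k)$. When $cn\ge k\ln 2+O(\log k)$, it needs $e^{\Omega(n/k^2)}$ steps on a union of two cliques. The threshold has order $k/n$ for every $k$, and equals $(1+o(1))\,k\ln 2/n$ as $k$ grows. Dobrushin's condition, and any criterion that tolerates arbitrary external fields, stops at $cn=O(1)$. Our main tool is a degree-weighted entropy inequality for disjoint pairs of sets.

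**Keywords:** Markov chains; Phase transitions; Overlapping clustering; Entropy

## 1. INTRODUCTION

Suppose that each vertex of a network holds some of $k$ binary features. A labeling explains an edge if the endpoints have a feature in common, and it explains a non-edge if they have none. Let $h(\omega)$ count the pairs explained by a labeling $\omega$. The chain of [18] relabels one vertex at a time and has stationary distribution proportional to $e^{ch}$. A larger $c$ favors better labelings but can slow the chain down. The main result of [18, Theorem 2] is a mixing time of $O(n\log(n/\epsilon))$ for constant $k$ and $c=1/(3n^2)$. At that value, all labelings have the same probability up to a factor $e^{1/6}$.

To see what can go wrong at larger $c$, take $r$ disjoint cliques of equal size and reserve $k/r$ features for each. A vertex that keeps to the features of its clique gives up $(1-1/r)k\ln 2$ in entropy. In return it explains $(1-1/r)n$ non-edges. For every $r\ge2$ the two effects balance at $cn=k\ln 2$. Less symmetric graphs and labelings might trap the chain much earlier, which leads to our question:

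*What is the largest $c$ for which the chain mixes rapidly on every graph and from every initial labeling?*

We show that nothing traps the chain substantially earlier. The formal statement is Theorem 3.

**Rapid mixing.** The chain mixes in $O(2^kn\log(n/\epsilon))$ steps up to $cn=k\ln 2-O(\log^2k)$. For constant $k$ this keeps the mixing time of [18] and multiplies the admissible $c$ by $\Theta(kn)$. We also allow $k$ to grow as a small power of $n$.

**Slow mixing.** From $cn=k\ln 2+O(\log k)$ onwards, every chain that relabels one vertex per step and has this stationary distribution is exponentially slow on two cliques.

**Scope.** Our absolute constants are large, so for small $k$ we determine only the order of the threshold. Reaching $cn\le 1/4$ is routine. The new content is the linear growth in $k$ and the sharp constant $\ln2$.

## 2. THEORETICAL PRELIMINARIES

We write $\log$ for the binary logarithm and $H_2$ for the binary entropy function. Entropy is measured in bits and relative entropy $\mathrm{KL}$ in nats. We use the standard fact that $[k]$ has at most $2^{H_2(p)k}$ subsets of size at most $pk$ when $p\le1/2$.

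**Definition 1 (Mixing time).** For a chain $P$ with stationary distribution $\pi$, $t_{\rm mix}(\epsilon)$ is the least $t$ such that $\|P^t(\omega,\cdot)-\pi\|_{TV}\le\epsilon$ for all states $\omega$.

**Theorem 1 (Path coupling [6]).** *Consider a chain on a product of $n$ finite sets. Suppose that from any two states at Hamming distance 1, one step can be coupled so that the expected distance is at most $1-\alpha$. Then $t_{\rm mix}(\epsilon)\le\lceil\alpha^{-1}\ln(n/\epsilon)\rceil$.*

**Theorem 2 (Bottlenecks [14, §7.2]).** *Let $\Phi(\mathcal A)=\pi(\mathcal A)^{-1}\sum_{\omega\in\mathcal A}\pi(\omega)P(\omega,\mathcal A^c)$. If $0<\pi(\mathcal A)\le1/2$, then $t_{\rm mix}(1/4)\ge 1/(4\Phi(\mathcal A))$.*

We also need a standard drift estimate, in the style of Hajek [12].

**Lemma 1.** *Let $(Y_t)$ be an adapted process with $Y_0\le a$ and $|Y_{t+1}-Y_t|\le1$. Let $\zeta$ be a stopping time and $0<\lambda\le1$. Suppose that $e^{\lambda(Y_{t+1}-Y_t)}$ has conditional expectation at most 1 whenever $t<\zeta$ and $Y_t>a$. Then*
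$$\Pr[\zeta\le T,\ Y_\zeta\ge2a]\le e(T+1)e^{-\lambda a}.$$

*Proof.* The quantity $\mathbb E e^{\lambda Y_{t\wedge\zeta}}$ is initially at most $e^{\lambda a}$ and grows by at most $e^{\lambda(a+1)}$ per step. Apply Markov's inequality. ∎

## 3. PROPOSED ANALYSIS

**Objective.** Let $G=(V,E)$ have $n$ vertices and $m$ edges. A *label* is a subset of $[k]$, and $U$ is the uniform distribution on labels. A *state* $\omega$ gives each vertex $v$ a label $\omega_v$. Put $D(x,y)=1$ if $x\cap y=\emptyset$, and $D(x,y)=0$ otherwise. Put $s_{uv}=-1$ for edges, $s_{uv}=1$ for non-edges and $s_{uu}=0$. The objective of [5, 18] and its Gibbs distribution are
$$h(\omega)=m+\sum_{u<v}s_{uv}D(\omega_u,\omega_v),\qquad \pi(\omega)\propto e^{ch(\omega)}.$$

### 3.1 Disjoint pairs

We begin with the combinatorial fact behind the threshold. In this subsection $k$ is sufficiently large. Throughout the paper,
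$$L=10^5\log^2k.$$
For a distribution $\nu$ on labels, let $d(x)=d_\nu(x)=\sum_y\nu(y)D(x,y)$. Call $\nu$ *subcritical* if
$$\nu(x)\le 2^{\,1-k+(k-L)d(x)}\quad\text{for all }x. \tag{1}$$
Thus a label may exceed its uniform share substantially only if it is disjoint from many other labels. We show that such an excess cannot sustain itself.

**Lemma 2.** *If $\nu$ is subcritical and $X\sim\nu$, then*
$$\mathbb E\,\frac{d(X)}{1-d(X)+L/k}\le\frac1{5000}.$$

*Proof.* Let $X'$ be an independent copy of $X$. Functions are evaluated at $X$, primed functions at $X'$, and $D$ stands for $D(X,X')$. Define
$$\kappa=1-\Big(1-\frac L{2k}\Big)D,\qquad a=1-\Big(1-\frac L{2k}\Big)d,\qquad \Lambda=\lceil ka\rceil,\qquad w=\frac k\Lambda,\qquad W=\mathbb Ew.$$
Then $\mathbb E[\kappa\mid X]=a$, $\Lambda\in[k]$, $1\le w\le k$, and $w(1-d)\le wa\le1$.

Reveal $\Lambda$ first, and then the coordinates of $X$ in order. Put
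$$q_j=\Pr\big[j\in X\mid \Lambda,\ X\cap[j-1]\big],\qquad g_j=H_2(q_j),\qquad m_j=\mathbb E[g_jw].$$
We bound $\sum_jm_j$ from both sides.

*Lower bound.* Let $p_\ell=\Pr[\Lambda=\ell]$. The chain rule for entropy, applied given each value of $\Lambda$, yields
$$\sum_jm_j=\mathbb E\big[w\log(p_\Lambda/\nu(X))\big].$$
By (1), $\log(1/\nu(X))\ge\Lambda+\frac L2d-2$. By Jensen's inequality,
$$\mathbb E[w\log(1/p_\Lambda)]\le W\log\Big(\frac1W\sum_{\ell=1}^k\frac k\ell\Big)\le2W\log k.$$
Since $w\Lambda=k$, it follows that
$$\sum_jm_j\ge k+\frac L2\,\mathbb E[dw]-(2+2\log k)W. \tag{2}$$

*Upper bound.* Put $e_j=\mathbb E[g_jg_j'ww'D]$. The kernel $\kappa$ is symmetric and nonnegative, and $\kappa+D\ge1$. The inequality $2st\le s^2+t^2$ therefore gives
$$m_j^2\le\mathbb E[g_jw\,g_j'w'\kappa]+e_j\le\mathbb E[g_j^2w^2a]+e_j\le m_j+e_j.$$
As $m_j-1\le m_j^2-m_j$, we get $m_j\le1+e_j$.

Entropy is at most cross-entropy against a Bernoulli$(k^{-2})$ variable, so $g_j\le2q_j\log k+2k^{-2}$. Together with $g_j\le1$ this gives
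$$g_jg_j'\le4q_jq_j'\log^2k+4k^{-2}.$$
Given $\Lambda,\Lambda'$ and the first $j-1$ coordinates of both sets, the probability that $j\in X\cap X'$ is $q_jq_j'$. Also, $D$ is at most the indicator that $X\cap X'\cap[j-1]=\emptyset$. Hence
$$\sum_j\mathbb E[q_jq_j'ww'D]\le\sum_j\mathbb E\big[ww'\mathbf 1\{\min(X\cap X')=j\}\big]=\mathbb E[ww'(1-D)]\le\mathbb E[w^2(1-d)]\le W.$$
Using $W\le k$, we obtain
$$\sum_jm_j\le k+(4\log^2k+4)W. \tag{3}$$

Comparing (2) and (3) gives $\frac L2\mathbb E[dw]\le5W\log^2k$, that is, $\mathbb E[dw]\le10^{-4}W$. Since $W\le1+\mathbb E[dw]$, we have $\mathbb E[dw]\le1/5000$. Finally, $w\ge1/(1-d+L/k)$. ∎

The next lemma turns this average bound into a pointwise one.

**Lemma 3.** *If $\nu$ is subcritical, then $d(x)\le2^{3-|x|}+2^{-L/2}$ for every label $x$.*

*Proof.* Let $R=\{x:d(x)\le0.1,\ |x|\ge k/5\}$ and $\alpha=1-\nu(R)$. By Lemma 2, $\nu\{d>0.1\}\le0.004$. By (1) and $H_2(0.2)<0.73$, the labels with $d\le0.1$ and $|x|<k/5$ have mass at most $2^{1-0.17k}$. So $\alpha\le0.005$.

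Exactly $2^{k-|x|}$ labels are disjoint from $x$, and $\nu\le2^{1-0.9k}$ on $R$. Thus every $x\in R$ has $d(x)\le\alpha+2^{1-0.1k}\le\alpha+1/k$. Substituting this in (1) shows that $\nu\le2^{2+\alpha k-k}$ on $R$. Consequently
$$d(x)\le\alpha+2^{2+\alpha k-|x|}\quad\text{for all }x. \tag{4}$$
It suffices to prove $\alpha\le2^{-L/2}$.

By (4), $d(x)>0.1$ forces $|x|<k/100$. Since $H_2(0.01)<0.081$, the labels with $0.1<d\le0.9$ have mass at most $2^{0.081k}2^{1-0.1k}$. With $B=\{x:d(x)>0.9\}$, we conclude that
$$\alpha\le\nu(B)+2^{-L}. \tag{5}$$

Let $I$ be the union of the labels in $B$. Each $j\in I$ has $\Pr[j\in X]<0.1$. So under $\nu(\cdot\mid R)$ it is present with probability below $0.101$, and $H_2(0.101)<1/2$. By subadditivity, the entropy of $\nu(\cdot\mid R)$ is at most $k-|I|/2$. By our bound for $\nu$ on $R$, it is at least $k-\alpha k-3$. Hence
$$|B|\le2^{|I|}\le2^{2\alpha k+6}.$$

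On $B$, (1) gives $\nu(x)\le2^{1-k(1-d(x))-0.9L}$. The labels of $B$ with $1-d\ge2\alpha$ therefore have mass at most $2^{7-0.9L}$. By Lemma 2, the other labels of $B$ have mass at most $(2\alpha+L/k)/4000$. Now (5) yields $\alpha k\le L/1000$. This in turn gives $\nu(B)\le|B|\,2^{1-0.9L}\le2^{7-0.898L}$, and (5) yields $\alpha\le2^{-L/2}$. ∎

### 3.2 The chain and its threshold

We analyze the chain of [18] without modification.

> **Algorithm 1 (one Metropolis step).**
> 1. Draw a vertex $v$ and a label $z$ independently and uniformly.
> 2. Let $\omega^{v\to z}$ be the current state $\omega$ with the label of $v$ replaced by $z$.
> 3. Move to $\omega^{v\to z}$ with probability $\min\{1,e^{c(h(\omega^{v\to z})-h(\omega))}\}$.

**Theorem 3.** *There is an absolute constant $C$ such that the following hold for all $k\ge1$ and $n\ge Ck^{13}$.*

*(a) If $0\le cn\le\max\{1/4,\ k\ln2-C\ln^2(2k)\}$, then for every $n$-vertex graph and every $\epsilon\in(0,1)$,*
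$$t_{\rm mix}(\epsilon)\le Ck^{11}e^{cn}\,n\ln(n/\epsilon)=O\big(2^kn\log(n/\epsilon)\big).$$

*(b) If $cn\ge k\ln2+C\ln(2k)$ and $G$ is the disjoint union of cliques of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$, then*
$$t_{\rm mix}(1/4)\ge e^{n/(1000k^2)}.$$
*This holds for every chain with stationary distribution $\pi$ that relabels at most one vertex per step.*

We prove (a) in the rest of this section and (b) in Section 4. Put $\beta=cn$ and
$$f_v^\omega(x)=\frac1n\sum_us_{uv}D(x,\omega_u),\qquad d^\omega(x)=\frac1n\sum_uD(x,\omega_u).$$
Under $\pi$, the law of $\omega_v$ given the other labels is
$$\mu_v^\omega(x)=2^{-k}e^{\beta f_v^\omega(x)}/Z_v^\omega,\qquad Z_v^\omega=\mathbb E_Ue^{\beta f_v^\omega}.$$
A move from $x$ to $z$ at $v$ is accepted with probability $A_v^\omega(x,z)=\min\{1,e^{\beta(f_v^\omega(z)-f_v^\omega(x))}\}$. We have $|f_v^\omega|\le d^\omega$ and $|f_v^\omega(z)-f_v^\omega(x)|\le1$. In particular,
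$$\mu_v^\omega\le2^{-k}e^\beta,\qquad A_v^\omega\ge e^{-\beta}. \tag{6}$$
We always couple two copies by giving them the same $v$, the same $z$ and the same uniform variable for the acceptance test.

**The range $\beta\le1/4$.** Let two states differ only at $u$. They coalesce with probability at least $e^{-\beta}/n$. At any other vertex their acceptance probabilities differ by at most $2c$. The expected distance after one step is thus at most $1-(e^{-\beta}-2\beta)/n\le1-1/(4n)$, and Theorem 1 applies.

**The main range.** Now let $0\le\beta\le k\ln2-C\ln^2(2k)$. If $C$ is large, this forces $k$ to be as large as we wish, and $e^\beta\le2^{k-L}$. All $o(\cdot)$ terms below refer to $k\to\infty$ and are uniform in the other parameters.

Call a label *long* if $|x|\ge5\log k$, and *short* otherwise. There are at most $(k+1)^{5\log k}\le2^{L/2}$ short labels. So $\sigma=U(\text{short})$ satisfies
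$$\mu_v^\omega(\text{short})\le\sigma e^\beta\le2^{-L/2}. \tag{7}$$

We show that the chain soon reaches a state whose statistics resemble those of a uniform labeling, that it keeps such statistics for a long time, and that two copies contract meanwhile.

### 3.3 Burn-in

Let $\mathcal F$ consist of the following functions of $\omega$ and their negatives: all $d^\omega(x)$, all $f_u^\omega(x)$, and the fraction of vertices with short labels. Then $|\mathcal F|\le4n2^k$. Each $F\in\mathcal F$ has the form $\frac1n\sum_v\phi_v(\omega_v)$ with $\max\phi_v-\min\phi_v\le1$. Define
$$\bar F(\omega)=\frac1n\sum_v\mathbb E_{\mu_v^\omega}\phi_v,\qquad F^*=\frac1n\sum_v\mathbb E_U\phi_v.$$
Put $\delta=k^{-5}$. Call $\omega$ *balanced* if $|F(\omega)-\bar F(\omega)|\le\delta$ for all $F\in\mathcal F$.

**Lemma 4.** *If $\omega$ is balanced, then $|F(\omega)-F^*|\le15k^{-4}$ for all $F\in\mathcal F$.*

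*Proof.* Let $\nu=\frac1n\sum_v\mu_v^\omega$. Balance gives $d^\omega\le d_\nu+\delta$. By (7),
$$\mathbb E_Ud^\omega\le\delta+\mathbb E_{y\sim\nu}2^{-|y|}\le3\delta.$$
Jensen's inequality now gives $Z_v^\omega\ge e^{-3k\delta}$, so
$$\mu_v^\omega(x)\le2^{-k}e^{\beta d_\nu(x)+4k\delta}. \tag{8}$$
Averaging over $v$ shows that $\nu$ is subcritical.

By Lemma 3, long labels have $d_\nu\le9\delta$, and by (8) they have $\mu_v^\omega\le2^{-k}e^{13k\delta}$. With (7), this gives
$$\|\mu_v^\omega-U\|_{TV}\le2^{-L/2}+e^{13k\delta}-1\le14k\delta.$$
Hence $|\bar F(\omega)-F^*|\le14k\delta$, and the claim follows. ∎

**Lemma 5.** *From any initial state, the chain visits a balanced state within $T_1=\lceil64k^{11}e^\beta n\rceil$ steps with probability at least $1/2$.*

*Proof.* Let $P_v$ be the Metropolis update at $v$, and let $\Gamma_v$ resample $\omega_v$ from $\mu=\mu_v^\omega$. By (6), $P_v$ moves from $x$ to $z$ with probability at least
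$$2^{-k}\min\{1,\mu(z)/\mu(x)\}\ge e^{-\beta}\mu(z).$$
So $P_v=e^{-\beta}\Gamma_v+(1-e^{-\beta})K_v$ for a Markov kernel $K_v$ preserving $\pi$.

Any law $\eta$ on states satisfies $\mathrm{KL}(\eta\|\pi)=\mathrm{KL}(\eta\|\eta\Gamma_v)+\mathrm{KL}(\eta\Gamma_v\|\pi)$. Convexity and data processing then give
$$\mathrm{KL}(\eta P\|\pi)\le\mathrm{KL}(\eta\|\pi)-e^{-\beta}\mathcal I(\eta),\qquad \mathcal I(\eta)=\frac1n\sum_v\mathrm{KL}(\eta\|\eta\Gamma_v).$$
The initial relative entropy is at most $nk\ln2+c\binom n2\le2nk$. So at some time $t<T_1$, the law $\eta$ of the chain has $\mathcal I(\eta)\le\delta^2/32$. We show that this $\eta$ gives the balanced states mass at least $1/2$.

Write $R_F=F-\bar F=\frac1n\sum_vr_{F,v}$, where
$$r_{F,v}(\omega)=\phi_v(\omega_v)-\mathbb E_{\mu_v^\omega}\phi_v\in[-1,1].$$
Changing one label multiplies each $\mu_v^\omega(x)$ by a factor in $[e^{-2c},e^{2c}]$. It therefore changes $R_F$ by at most $1/n+2c\le2k/n$.

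Let $p(\omega)$ be the probability vector on $\mathcal F$ with $p_F\propto e^{\sqrt nR_F(\omega)}$. Then
$$\max_FR_F\le\sum_Fp_FR_F+\frac{\ln|\mathcal F|}{\sqrt n},$$
and changing one label moves $p$ by at most $8k/\sqrt n$ in $\ell_1$. Setting $\Psi_v(\omega)=\sum_Fp_F(\omega^{v\to\emptyset})\,r_{F,v}(\omega)$, we get
$$\max_FR_F\le\frac1n\sum_v\Psi_v+\frac{8k+\ln|\mathcal F|}{\sqrt n}\le\frac1n\sum_v\Psi_v+\frac\delta4,$$
where the last step uses $n\ge k^{13}$.

The coefficients in $\Psi_v$ do not depend on $\omega_v$, so $\Gamma_v\Psi_v=0$. Also $|\Psi_v|\le1$. By the Pinsker and Cauchy–Schwarz inequalities,
$$\frac1n\sum_v\mathbb E_\eta\Psi_v\le\frac2n\sum_v\|\eta-\eta\Gamma_v\|_{TV}\le\sqrt{2\mathcal I(\eta)}\le\frac\delta4.$$
Since $\mathcal F$ is closed under negation, $\mathbb E_\eta\max_F|R_F|\le\delta/2$. Markov's inequality finishes the proof. ∎

### 3.4 Coupling

Write $f_v^*(x)$ for the value $F^*$ of the statistic $F=f_v^\omega(x)$. Call $\omega$ *good* if:

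- (G1) at most $nk^{-3}$ vertices have short labels;
- (G2) for each long $x$, at most $nk^{-3}$ vertices have a long label disjoint from $x$;
- (G3) $|f_v^\omega(x)-f_v^*(x)|\le k^{-3/2}$ for all $v$ and $x$.

Put $\theta_v(x)=\max\{1,e^{\beta f_v^*(x)}\}\le e^\beta$. In a good state, every long $z$ has $|f_v^\omega(z)|\le d^\omega(z)\le2k^{-3}$. Since $\beta\le k$, it follows that for long $z$,
$$A_v^\omega(x,z)=\frac{1+o(1)}{\theta_v(x)}\ \text{ for all }x,\qquad A_v^\omega(x,z)\ge1-4k^{-2}\ \text{ for long }x. \tag{9}$$

**Lemma 6.** *Started from a balanced state, the chain is good at all times up to $2^kn^2$ with probability at least $1-n^{-2}$.*

*Proof.* Let $\zeta$ be the first time the state is not good. We apply Lemma 1 to each constraint. In every case Lemma 4 gives $Y_0\le a$.

Let $Y$ be a count in (G1) or (G2), and let $a=nk^{-3}/2$. Suppose that $t<\zeta$ and $Y_t>a$.

- The count in (G1) rises with probability at most $\sigma$. By (6), it falls with probability at least $k^{-3}e^{-\beta}/4$.
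- A count in (G2) rises with probability at most $2^{-|x|}\le k^{-5}$. By (9), it falls with probability at least $k^{-3}/4$.

In both cases a fall is at least twice as likely as a rise, so we may take $\lambda=\ln2$.

For (G3), let $Y=\pm n(f_v^\omega(x)-f_v^*(x))$ and $a=nk^{-3/2}/2$. If all proposals were accepted, the mean increment would be exactly $-Y/n$. In a good state the rejection probability is at most $k^{-3}+\sigma+4k^{-2}$. So when $Y>a$, the mean increment is at most $-k^{-3/2}/4$. Since $e^s\le1+s+s^2$ for $|s|\le1$, we may take $\lambda=k^{-3/2}/4$.

There are at most $3n2^k$ constraints, each with $\lambda a\ge n/(8k^3)$. The failure probability is at most $3n2^k\cdot e(2^kn^2+1)e^{-n/(8k^3)}\le n^{-2}$. ∎

A short label can survive for many updates and create disagreements all the while. We therefore weight it by its expected lifetime. Let $\gamma_v(x)=1$ for long $x$ and $\gamma_v(x)=16k\,\theta_v(x)$ for short $x$. Define
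$$\rho(\omega,\omega')=\sum_{v:\ \omega_v\ne\omega_v'}\big(\gamma_v(\omega_v)+\gamma_v(\omega_v')\big).$$

**Lemma 7.** *If $\omega$ and $\omega'$ are good, the expected value of $\rho$ after one coupled step is at most $\big(1-\frac1{4e^\beta n}\big)\rho(\omega,\omega')$.*

*Proof.* Let $\mathcal D$ be the set of vertices where the states disagree, and let $N=|\mathcal D|$. Let $M$ be the number of short labels among the $2N$ labels that the two states place on $\mathcal D$. We compute the expected change of $\rho$ given that $v$ is chosen, and sum over $v$.

*Case I: $v\in\mathcal D$.* Short proposals contribute at most $32k\sigma e^\beta=o(1)$. Long proposals never increase $\rho$. If both labels at $v$ are long, then by (9) they coalesce with probability $1-o(1)$, which lowers $\rho$ by 2. A short label $x$ is replaced by a long one with probability $(1+o(1))/\theta_v(x)$, which lowers its weight by at least $16k\theta_v(x)-1$. So the sum over $v\in\mathcal D$ is at most $-N-8kM$.

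*Case II: $v\notin\mathcal D$.* Let $x=\omega_v=\omega_v'$, and put
$$\Delta(y)=\frac1n\sum_{u\in\mathcal D}|D(y,\omega_u)-D(y,\omega_u')|\le\frac Nn.$$
Given the proposal $z$, let $A$ and $A'$ be the two acceptance probabilities. The distance grows, by $\gamma_v(x)+\gamma_v(z)$, only if exactly one copy accepts. This has probability
$$|A-A'|\le\max(A,A')\,|\ln A-\ln A'|\le\max(A,A')\,k\,\big(\Delta(x)+\Delta(z)\big).$$
There are three contributions to the sum over $v$.

- *Short $z$.* The total is at most $\sigma\cdot2kN\cdot32ke^\beta=o(N)$.
- *Long $z$ and short $x$.* By (9), each such vertex contributes at most $\frac2{\theta_v(x)}\cdot\frac{2kN}n\cdot32k\theta_v(x)$. By (G1), the total is at most $128N/k$.
- *Long $z$ and long $x$.* The total is at most $2k\big(\sum_v\Delta(\omega_v)+n\mathbb E_U\Delta\big)$.

For the last contribution, note that
$$\sum_v\Delta(\omega_v)\le\sum_{u\in\mathcal D}\big(d^\omega(\omega_u)+d^\omega(\omega_u')\big)\le M+4k^{-3}N,$$
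$$n\mathbb E_U\Delta\le\sum_{u\in\mathcal D}\big(2^{-|\omega_u|}+2^{-|\omega_u'|}\big)\le M+2k^{-5}N.$$
So Case II contributes at most $4kM+o(N)$.

Together, the two cases show that the expected change of $\rho$ is at most $-(N/2+4kM)/n$. The lemma follows because $\rho\le2N+16ke^\beta M\le4e^\beta(N/2+4kM)$. ∎

*Proof of Theorem 3(a).* Put
$$T_2=\lceil2\log n\rceil T_1,\qquad T=T_2+\lceil4e^\beta n\ln(32ke^\beta n^3)\rceil.$$
Then $T=O(k^{11}e^\beta n\ln n)$, and in particular $T\le2^kn^2$.

Run two coupled copies from arbitrary states. By Lemma 5 and the Markov property, each visits a balanced state by time $T_2$, except with probability $n^{-2}$. By Lemma 6, both are good throughout $[T_2,T]$, except with probability $4n^{-2}$.

Let $\mathcal E_t$ be the event that both copies are good throughout $[T_2,t)$, and let $\rho_t$ be their distance at time $t$. Since $\rho\le32ke^\beta n$ always, iterating Lemma 7 gives $\mathbb E[\rho_T\mathbf 1_{\mathcal E_T}]\le n^{-2}$. Distinct states have $\rho\ge2$, so the copies differ at time $T$ with probability at most $5n^{-2}\le1/n$.

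After $j$ such rounds they differ with probability at most $n^{-j}$. Hence
$$t_{\rm mix}(\epsilon)\le T\Big\lceil\frac{\ln(1/\epsilon)}{\ln n}\Big\rceil=O\big(k^{11}e^\beta n\ln(n/\epsilon)\big).\qquad∎$$

## 4. LIMITS OF THE METHOD

### 4.1 Two cliques

*Proof of Theorem 3(b).* Here $k\ge1$ is arbitrary. Let $V_1,V_2$ be the cliques, and partition $[k]$ into sets $S_1,S_2$ of size at most $(k+1)/2$. For $v\in V_i$, call $\omega_v\cap S_i$ the *own part* of its label and $\omega_v\setminus S_i$ the *foreign part*. Let $N(\omega)$ count the vertices with a nonempty foreign part.

For nonempty $J\subseteq S_i$, let $\ell(J)$ count the vertices of $V_i$ whose label meets $J$. This depends only on own parts. For $r\in\{0,1\}$, call $\omega$ *$r$-spread* if
$$\ell(J)\ge\frac n2\Big(1-(2/3)^{|J|}-\frac1{10k}\Big)+r\quad\text{for }i=1,2\text{ and all nonempty }J\subseteq S_i.$$
Put $b=\lfloor1/(2c)\rfloor$ and $\mathcal A=\{N\le b,\ 0\text{-spread}\}$. A step that leaves $\mathcal A$ either starts in $\mathcal B_1$ or ends in $\mathcal B_2$, where
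$$\mathcal B_1=\{N\le b,\ \text{not 1-spread}\},\qquad\mathcal B_2=\{N=b+1,\ 0\text{-spread}\}.$$
By stationarity, $\Phi(\mathcal A)\le(\pi(\mathcal B_1)+\pi(\mathcal B_2))/\pi(\mathcal A)$.

*Upper bound on $\pi(\mathcal B_1)$.* Condition on any foreign parts with $N\le b$. Adding one feature to an own part lowers $h$ by at most $b$. So each own bit equals 1 with probability at least $1/(1+e^{cb})>1/3$, given all the other bits.

Thus $\ell(J)$ stochastically dominates a binomial variable with parameters $|V_i|$ and $1-(2/3)^{|J|}$. Violating its constraint requires a deviation of at least $n/(20k)-3/2\ge n/(40k)$. Hoeffding's inequality and a union bound give
$$\pi(\mathcal B_1\mid N\le b)\le2^ke^{-n/(800k^2)}\le\tfrac12.$$
Hence $\pi(\mathcal B_1)/\pi(\mathcal A)\le2^{k+1}e^{-n/(800k^2)}$.

*Upper bound on $\pi(\mathcal B_2)$.* Put $y=b+1\ge n/(2\beta)$. Every $\omega\in\mathcal B_2$ arises from a state $\xi\in\mathcal A$ with $N(\xi)=0$ by giving nonempty foreign parts $J_u$ to $y$ vertices $u$. Adding $J_u$ alone would lower $h$ by exactly $\ell(J_u)$. Each pair among the $y$ vertices requires an upward correction of at most 1. Therefore
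$$h(\omega)-h(\xi)\le\binom y2-\sum_u\ell(J_u).$$

In a 0-spread state, $c\ell(J)\ge\beta/9$ for all nonempty $J\subseteq S_i$. If $|J|\ge3\ln(10k)$, then $c\ell(J)\ge\beta/2-\beta/(10k)$. So for $i=1,2$,
$$\sum_{\emptyset\ne J\subseteq S_i}e^{-c\ell(J)}\le\Sigma:=2^{(k+1)/2}e^{-\beta/2+\beta/(10k)}+(k+1)^{3\ln(10k)}e^{-\beta/9}.$$
Since $\binom ny\le(2e\beta)^y$ and $c\binom y2\le y/4$, summing over $\xi$ gives
$$\pi(\mathcal B_2)/\pi(\mathcal A)\le(2e^{5/4}\beta\Sigma)^y\le(7\beta\Sigma)^y.$$

Write $\beta=k\ln2+t$. The quantity $(k+1)^{3\ln(10k)}2^{-k/20}$ is bounded, so
$$7\beta\Sigma\,e^{\beta/(20k)}=O\big((k+t)e^{-t/20}\big)$$
with an absolute implied constant. This is at most 1 when $t\ge C\ln(2k)$ and $C$ is large. Hence $\pi(\mathcal B_2)/\pi(\mathcal A)\le e^{-\beta y/(20k)}\le e^{-n/(40k)}$.

*Conclusion.* The two bounds give $\Phi(\mathcal A)\le\frac14e^{-n/(1000k^2)}$. The same holds for the set $\mathcal A'$ obtained by exchanging $S_1$ and $S_2$. Say that $1\in S_1$. At least $n/9$ vertices of $V_1$ hold feature 1 in any state of $\mathcal A$, while at most $b<n/9$ do in any state of $\mathcal A'$. The two sets are therefore disjoint, and Theorem 2 applies to one of them. ∎

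### 4.2 Below the threshold

The proof of Theorem 3(a) also shows that its factor $e^{cn}$ is necessary, and it describes the labelings that the chain samples.

**Corollary 1.** *Let $n\ge Ck^{13}$ and $0\le cn\le k\ln2-C\ln^2(2k)$.*

*(i) On every graph, $|h(\omega)-m|\le2n^2/k^3$ with $\pi$-probability at least $1-2n^{-2}$.*

*(ii) On the edgeless graph, $t_{\rm mix}(1/4)\ge e^{cn}n/8$.*

*Proof.* Lemmas 5 and 6, applied to the stationary chain, give $\pi(\text{good})\ge1-2n^{-2}$. A good state has at most $\frac n2\sum_vd^\omega(\omega_v)\le2n^2/k^3$ disjoint pairs. This proves (i).

For (ii), fix a vertex $v$ and let $\mathcal A=\{\omega_v=\emptyset\}$. We have $f_v^\omega(\emptyset)=1-1/n$, and good states have $Z_v^\omega\le e^{2k^{-2}}+\sigma e^\beta=1+o(1)$. Together with (6), this gives $2^{-k-1}e^\beta\le\pi(\mathcal A)\le1/2$. The stationary flow out of $\mathcal A$ equals the flow into it, which is at most $2^{-k}/n$. Apply Theorem 2. ∎

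The value $m$ in (i) is the score of the labeling that gives every vertex all features. So for large $k$, stationary samples in this range score about as well as that trivial labeling. This is consistent with the experiments in [18], where constant $c$ performed better than the theoretical value. By Theorem 3(b), no worst-case mixing theorem can cover constant $c$.

## 5. RELATED WORK

**Learning latent features.** Bonchi, Gionis and Ukkonen [5] introduced the objective as overlapping correlation clustering. Tsourakakis [18] derived it from a generative model and proposed the chain. The coupling that we use also appears in his proof. We know of no later mixing bound specific to this chain.

**General mixing criteria.** Weak dependence conditions yield rapid mixing and entropy inequalities for general spin systems [6, 7, 17]. In our model Dobrushin's condition holds for $cn<2$, and for small $k$ we claim no improvement on such constants. However, it fails on every large graph once $cn\ge5$. Indeed, if all labels are empty, changing one of them to $\{1\}$ moves every other conditional law by $\frac12\tanh(c/2)$ in total variation.

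Criteria that allow arbitrary external fields, as the spectral condition of Eldan, Koehler and Zeitouni [10] does for Ising models, also stop at $cn=O(1)$. Fields can switch off all features but one, and Theorem 3(b) then applies with $k=1$.

**Mean-field dynamics.** Cuff et al. [9] located the mixing threshold of the mean-field Potts model, and Bhamidi, Bresler and Sly [4] treated exponential random graphs. We follow their plan of a burn-in followed by a coupling. Symmetry reduces those models to a few order parameters, whereas our signs $s_{uv}$ are arbitrary.

Lemma 5 combines three known ideas. The minorization of an independence sampler is classical [15]. Entropy decay forces a chain through a locally stationary distribution, a principle developed by Liu et al. [16]. The passage from conditional laws to approximate mean-field equations is in the spirit of Chatterjee [8].

**Disjoint pairs.** Alon and Frankl [2] proved that in a family of $2^{(1/(r+1)+\epsilon)k}$ subsets of $[k]$, at most a $1-1/r+o(1)$ fraction of pairs are disjoint. Refinements are due to Alon, Das, Glebov and Sudakov [1] and to Hunter, Milojević, Sudakov and Tomon [13], and both papers use entropy. These results assume a bound on the size of the family, while condition (1) ties the weight of each set to its own degree.

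The weights in Lemma 2 are modeled on the Caro–Wei proof of Turán's theorem [3]. Exposing two independent sets one coordinate at a time is a device also used by Gilmer [11]. The bound on $|I|$ in Lemma 3 adapts an argument from [1, Lemma 2.1].

## 6. CONCLUSION

**Summary.** The Metropolis chain for latent binary features mixes rapidly on all graphs up to $c=(1-o(1))\,k\ln2/n$. Just above $k\ln 2/n$, every single-vertex chain for the same distribution is exponentially slow on two cliques.

**Open Problems.** Our bounds leave a window of width $O(\log^2k)$ in $cn$. Is there an exact critical value for each fixed $k$, and what is its second-order term? Can the condition $n\ge Ck^{13}$ be replaced by one that does not involve $k$? Finally, on graphs drawn from the generative model of [18], does the chain recover the planted features above the threshold, even when it has not mixed?
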